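# Minimax Convergence Rates for Hierarchical Split Learning With a Strongly Convex Global Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—In group-based hierarchical split learning (GHSL), $N$ users form $M$ groups of size $K=N/M$. Training is sequential inside a group, and the groups are merged once per round. The existing convergence bound for GHSL contains a term that does not decay with the number of rounds. In this paper, we determine the best worst-case error of this architecture. We assume smooth, possibly nonconvex mini-batch losses, bounded gradient noise and data heterogeneity, and a strongly convex global loss with condition number $\kappa$. First, we analyze a scheme that adds momentum and variance reduction to GHSL and lets a model return to earlier members of its group. Second, we prove a lower bound for all randomized protocols and grouping strategies. For $K\ge2$, $\kappa\ge C\sqrt K$, unrestricted dimension and two gradient evaluations per visit, the bounds agree up to absolute constants in the factors and exponents, with no logarithmic gap. With exact gradients and no bound on heterogeneity, reducing the error by a small factor $\delta$ takes $\Theta(\sqrt\kappa\,(M/N)^{1/4}\ln(1/\delta))$ rounds. If $M\ge N^{1/3}$, this count is attained without visiting any user twice in a round.**

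***Index Terms*—Hierarchical split learning, convergence analysis, lower bounds, user grouping.**

## I. Introduction

Split learning (SL) lets devices with little computing power train a large model, because each device holds only the first layers and an edge server holds the rest [2]. Its users work one after another, so a round becomes slow when there are many of them. Zhang, Wu, Song and Shen [1] shorten the round with GHSL, which runs $M$ such sequences side by side and averages the results.

Theorem 1 of [1] bounds the error of GHSL for $\ell$-smooth local losses, a $\mu$-strongly convex global loss, bounded gradients and heterogeneity level $\epsilon$. The bound is a geometric term plus a residual that does not decay with the number of rounds $T$. It therefore does not say how many rounds a given accuracy needs, and [1] estimates that number by regression. It also leaves open what a better grouping or update rule could achieve.

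In this paper, we answer both questions. Let $\kappa=\ell/\mu$, let $\Delta$ bound the initial error, and let $\sigma^2$ bound the mini-batch variance. Under the assumptions of Section V, for $K\ge2$ and $\kappa\ge C\sqrt K$, the minimax error of protocols with two gradient evaluations per visit is, over all dimensions, of order

$$
\Delta e^{-\Theta(KT/\sqrt\kappa)}+\min\Big\{\Delta,\frac{\epsilon^2+\sigma^2}{\mu KT}\Big\}e^{-\Theta(TK^{1/4}/\sqrt\kappa)}+\min\Big\{\Delta,\frac{\sigma^2}{\mu NT}\Big\}.\tag{1}
$$

Throughout, $c$ and $C$ denote positive absolute constants. Our contributions are the following.

1) We give a scheme that attains (1). It keeps the disjoint groups and the averaging step of GHSL, but changes the update and the route inside a group. It needs no gradient bound and leaves no residual error.
2) We prove the matching lower bound for every number of groups, even when users are assigned adaptively.
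3) For $M\ge N^{1/3}$, we attain the heterogeneity-independent form of (1) with each user visited at most once per round, as in [1].

Section II discusses earlier work, and Sections III and IV describe the model and the scheme. Sections V and VI prove the two bounds. Section VII applies them to training delay, and Section VIII concludes.

## II. Related Work

Plain sequential updates have been studied closely. Li and Lyu [3] give sharp rates for one sequence of strongly convex users. Yun et al. [4] treat parallel shuffled sequences under the Polyak–Łojasiewicz condition. In both works, the heterogeneity error decays like $T^{-2}$ once $T\gtrsim\kappa$. Liu [6] covers large learning rates for convex losses, and [7] surveys the area. For $M=1$ and a constant learning rate, Cha et al. [5] prove an $\Omega(\kappa\epsilon^2/(\mu N^2T^2))$ error for every ordering. A change of update is thus needed to obtain (1).

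Variance reduction [8] gives linear convergence on one machine. For strongly convex sums of nonconvex losses, Katyusha X [9] uses $O((N+N^{3/4}\sqrt\kappa)\ln(1/\delta))$ gradients with independent sampling. Zhou and Gu [10] give a corresponding lower bound for linear-span methods under average smoothness. Peng et al. [11] prove single-machine lower bounds under individual smoothness. For parallel machines, Arjevani and Shamir [12] bound the number of rounds when the partition of the data is fixed. The closest result to ours is by Woodworth et al. [13], who find the minimax error of intermittent communication up to logarithmic factors in $M$. Their machines have identically distributed data and cannot evaluate one smooth sample at two points.

Our setting has non-identical users, free regrouping and two-point evaluations. The main stage of our scheme adapts the idea of [9] that one variance-reduced pass acts as a long gradient step, which is the source of the exponent $1/4$. Its warm-up is accelerated stochastic approximation [14], [15], with a schedule in the style of [16]. The lower bound uses a chain [14], masking by a maximum [17], random embeddings [18], [19], and a tail cut-off similar to that of [20]. Its new element is a convex lock on each link of the chain, which no single group can open within half a round.

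## III. Considered Scenario

An access point (AP) with an edge server serves $N=MK$ users. The vector $w$ collects the user-side and server-side parameters. User $n$ has the loss $L_n(w)=\mathbb E_bL_n(w;b)$, where $b$ is a mini-batch. The goal is to minimize $L=\frac1N\sum_nL_n$. We write $w^\star$ for the minimizer and $L^\star=L(w^\star)$, and assume $L(w(0))-L^\star\le\Delta$.

A *grouped protocol* runs for $T$ rounds under the following rules.

- In each round, each of the $M$ groups makes at most $K$ visits.
- In a visit, one user draws a fresh mini-batch $b$. The value and gradient of $L_n(\cdot;b)$ are computed at up to $Q$ points.
- A group may choose users and points from shared randomness, all replies of earlier rounds, and its own replies in the current round.
- The output $\hat w$ may depend on all replies and on the randomness.

As in GHSL, groups exchange nothing within a round. The decision rules are arbitrary measurable maps, specified for every dimension.

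## IV. Proposed Scheme

The scheme keeps a pair $(w,z)$, initially $(w(0),w(0))$. All updates are linear combinations, so they split at the cut layer. Each group stores a constant number of model-sized vectors.

1) *Model Distribution:* In every round, the AP draws a fresh uniform permutation of the users and cuts it into $M$ lists of length $K$. A group uses one of two routing rules.

- *Return routing.* Suppose $j$ distinct members have been visited in this round. With probability $j/N$, the next visit goes to a uniformly chosen one of them. Otherwise it goes to the next member of the list.
- *Single-visit routing.* The group follows its list.

2) *Model Training:* A *pass* of length $H$ with parameter $q$ uses
$$\lambda=\frac{\mu}{6q^2},\qquad y=\frac{w+qz}{1+q},\qquad x_0=y,$$
and an estimate $v$ of $\nabla L(y)$. For $i=0,\dots,H-1$, the visited user $n_i$ computes

$$
\delta_i=\nabla L_{n_i}(x_i;b_i)-\nabla L_{n_i}(y;b_i),\quad g_i=v+\delta_i,\quad x_{i+1}=\frac{Hx_i+y-g_i/\lambda}{H+1}.\tag{2}
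$$

The pass returns

$$
w^+=\frac1H\sum_{i=1}^Hx_i,\qquad z^+=(1-q)z+qy-\frac{2q}{\mu}\bar g,\qquad \bar g=\hat e+\frac1H\sum_{i=0}^{H-1}g_i.\tag{3}
$$

With return routing, $\hat e=0$. With single-visit routing, the group draws $t$ uniformly from $\{0,\dots,H-1\}$ in advance and stores $x_t$ and $\delta_t$. In one extra round, a user chosen uniformly from $n_0,\dots,n_{t-1}$ computes its own gradient difference $\delta'$ between $x_t$ and $y$. Then $\hat e=\frac tN(\delta'-\delta_t)$, with $\hat e=0$ if $t=0$.

Passes are organized in two stages.

- *Warm-up.* Each visit is a pass with $H=1$, in which $v$ is the visited user's mini-batch gradient at $y$. Here $\delta_0=0$, so a group completes $K$ passes per round. Return routing is used.
- *Main stage.* In one round, every user computes a mini-batch gradient at the common point $y$, and $v$ is their average. In the next round, each group runs one pass of length $H\le K$.

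Define
$$J_H=\max\{1,\sqrt\kappa/H^{1/4}\},\qquad \bar q=1/(14J_H).$$
A stage of $S$ passes uses $q=\bar q$ in its first $\lceil S/2\rceil$ passes, and $q=2/(j+2/\bar q)$ in the $j$-th remaining pass.

3) *Model Aggregation:* The AP averages the pairs $(w,z)$ of the groups after each warm-up round and after each main-stage pass.

## V. Convergence Analysis

*Assumption 1 (Smoothness):* Each $L_n(\cdot;b)$ has an $\ell$-Lipschitz gradient.

*Assumption 2 (Strong Convexity):* $L$ is $\mu$-strongly convex.

*Assumption 3 (Bounded Noise):* Mini-batch gradients are unbiased, and $\mathbb E_b\|\nabla L_n(w;b)-\nabla L_n(w)\|^2\le\sigma^2$ for all $n$ and $w$.

*Assumption 4 (Bounded Divergence):* $\frac1N\sum_n\|\nabla L_n(w)-\nabla L(w)\|^2\le\epsilon^2$ for all $w$.

Assumption 1 is the usual two-sided form of the smoothness in [1], imposed on each mini-batch. Assumption 3 replaces the gradient bound of [1], which cannot hold on the whole space together with Assumption 2.

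Consider one pass of one group from a given $(w,z)$. Under single-visit routing, assume $H\le N^{2/3}$. Put
$$d_i=x_i-y,\qquad e_i=\nabla L(x_i)-\nabla L(y)-\delta_i,$$
so that $\|e_i\|\le2\ell\|d_i\|$. Let $\mathbb E_i$ condition on $v$ and on this group's history before step $i$.

*Lemma 1:* Under return routing, each visited user is uniform on all $N$ users, given the group's history. Under either rule,

$$
\|\mathbb E_ie_i\|\le\frac{2\ell\|d_i\|}{\sqrt H},\qquad\mathbb E\hat e=\frac1H\sum_{i<H}\mathbb Ee_i,\qquad\mathbb E\|\hat e\|^2\le\frac{4\ell^2}{H^2}\sum_{i<H}\mathbb E\|d_i\|^2.
$$

*Proof:* Given the group's history, the next member of its list is uniform on the $N-j$ users it has not visited. Return routing therefore selects every user with probability $1/N$. Hence $\mathbb E_ie_i=0$, and the claims hold.

For single-visit routing, let $\bar D$ and $\bar D'$ be the means of $\nabla L_n(x_i)-\nabla L_n(y)$ over the $i$ visited users and over the other users. Then $\mathbb E_i\delta_i=\bar D'$, so $\mathbb E_ie_i=\frac iN(\bar D-\bar D')$. This is also the conditional mean of $\hat e$ when $t=i$. Both $\mathbb E_ie_i$ and this value of $\hat e$ have norm at most $2\ell\|d_i\|H/N$, and $H/N\le H^{-1/2}$. □

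*Lemma 2:* Let $q\le\bar q$, and let $\xi=v-\nabla L(y)$ satisfy $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le V$. For every fixed $u$,

$$
\mathbb EL(w^+)\le L(u)+\langle\mathbb E\bar g,y-u\rangle-\frac{q^2}{\mu}\mathbb E\|\bar g\|^2-\frac\mu4\|y-u\|^2+\frac{6q^2V}{\mu}.\tag{4}
$$

*Proof:* The bound on $q$ gives $\lambda\ge32\max\{\mu,\ell/\sqrt H\}$. Let $s_i=d_{i+1}-d_i$. By smoothness and strong convexity,

$$
L(x_{i+1})\le L(u)+\langle\nabla L(x_i),y-u\rangle+\langle\nabla L(x_i),d_{i+1}\rangle+\frac\ell2\|s_i\|^2-\frac\mu2\|x_i-u\|^2.\tag{5}
$$

We have $\nabla L(x_i)=g_i-\xi+e_i$, and (2) gives $g_i=-\lambda Hs_i-\lambda d_{i+1}$. Using Young's inequality and Lemma 1,

$$
\begin{aligned}
\langle g_i,d_{i+1}\rangle&=-\tfrac{\lambda H}2\big(\|d_{i+1}\|^2-\|d_i\|^2+\|s_i\|^2\big)-\lambda\|d_{i+1}\|^2,\\
-\langle\xi,d_{i+1}\rangle&\le\|\xi\|^2/\lambda+\tfrac\lambda4\|d_{i+1}\|^2,\\
\langle e_i,s_i\rangle&\le\tfrac{\lambda H}4\|s_i\|^2+\tfrac\lambda{256}\|d_i\|^2,\\
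\mathbb E\langle e_i,d_i\rangle&\le\tfrac\lambda{16}\mathbb E\|d_i\|^2,\\
-\tfrac\mu2\|x_i-u\|^2&\le-\tfrac\mu4\|y-u\|^2+\tfrac\lambda{64}\|d_i\|^2.
\end{aligned}
$$

The total coefficient of $\|s_i\|^2$ is nonpositive, since $\ell/2\le\lambda H/4$. Put $A=\frac1H\sum_{i=1}^H\mathbb E\|d_i\|^2$ and $A'=\mathbb E\|d_H\|^2$. Lemma 1 gives $\mathbb E\bar g=\frac1H\sum_{i<H}\mathbb E\nabla L(x_i)$. Average (5) over $i$, and use $d_0=0$ and Jensen's inequality:

$$
\mathbb EL(w^+)\le L(u)+\langle\mathbb E\bar g,y-u\rangle-\frac\mu4\|y-u\|^2+\frac V\lambda-\frac\lambda2(A+A').
$$

Finally, $\bar g=-\lambda d_H-\lambda(w^+-y)+\hat e$. Hence
$$\mathbb E\|\bar g\|^2\le\lambda^2\big(\sqrt{A'}+\tfrac{17}{16}\sqrt A\big)^2\le3\lambda^2(A+A').$$
Substituting this and $\lambda=\mu/(6q^2)$ proves (4). □

*Lemma 3:* Let $\Phi(w,z)=L(w)-L^\star+\frac\mu4\|z-w^\star\|^2$. A stage of $S\ge0$ passes with variance bound $V$ satisfies

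$$
\mathbb E\Phi_S\le e^{-S/(28J_H)}\,\mathbb E\Phi_0+\frac{48V}{\mu(S+1)}.
$$

*Proof:* Let $p=(1-q)z+qy$. By (3) and convexity of the squared norm,

$$
\frac\mu4\|z^+-w^\star\|^2\le\frac{\mu(1-q)}4\|z-w^\star\|^2+\frac{\mu q}4\|y-w^\star\|^2-q\langle\bar g,p-w^\star\rangle+\frac{q^2}\mu\|\bar g\|^2.
$$

Take expectations. Add (4) at $u=w$ with weight $1-q$, and at $u=w^\star$ with weight $q$. The inner products cancel because $y-(1-q)w-qp=0$. This leaves

$$
\mathbb E\Phi(w^+,z^+)\le(1-q)\Phi(w,z)+q^2V',\qquad V'=6V/\mu.
$$

Since $\Phi$ is convex, averaging over groups preserves any common bound on $\mathbb E\Phi$.

Let $a_j$ be the resulting bound after $\lceil S/2\rceil+j$ passes, and let $t_j=j+2/\bar q$. Then $a_0\le e^{-\bar qS/2}\mathbb E\Phi_0+\bar qV'$, and
$$t_j^2a_j\le t_j(t_j-2)a_{j-1}+4V'\le t_{j-1}^2a_{j-1}+4V'.$$
Summing gives $a_j\le e^{-\bar qS/2}\mathbb E\Phi_0+4V'/t_j$. At $j=\lfloor S/2\rfloor$ we have $t_j\ge(S+1)/2$. □

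**Theorem 1:** Let Assumptions 1–3 hold. The following schemes are grouped protocols with $Q=2$ and at most $T$ rounds. Their output $\hat w$ is the final $w$.

(a) Let Assumption 4 also hold, and let $S=\lfloor T/4\rfloor$. Run $T-2S$ warm-up rounds and then $S$ main-stage passes, with return routing and $H=K$. Then

$$
\mathbb EL(\hat w)-L^\star\le\Big(2\Delta e^{-KT/(56\sqrt\kappa)}+\frac{100(\epsilon^2+\sigma^2)}{\mu KT}\Big)e^{-T/(112J_K)}+\frac{192\sigma^2}{\mu NT}.\tag{6}
$$

(b) Run only $S=\lfloor T/3\rfloor$ main-stage passes. Use either return routing with $H=K$, or single-visit routing with $H=\min\{K,\lfloor N^{2/3}\rfloor\}$. Then

$$
\mathbb EL(\hat w)-L^\star\le2\Delta e^{-T/(84J_H)}+\frac{144\sigma^2}{\mu NT}.\tag{7}
$$

*Proof:* Strong convexity gives $\Phi_0\le\frac32\Delta$. The warm-up has at least $KT/2$ passes, with $J_1=\sqrt\kappa$. By Lemma 1, its estimate $v$ is unbiased with $V=\epsilon^2+\sigma^2$. In the main stage, $V=\sigma^2/N$. Apply Lemma 3 to each stage. Use $S+1\ge T/4$ in (a), $S+1\ge T/3$ in (b), and $e^{1/28}<1.04$. □

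*Remark 1:* If $M\ge N^{1/3}$, then $K\le N^{2/3}$. In that case (7) holds with $H=K$, although no user is visited twice in a round.

## VI. Lower Bound for Grouped Protocols

The hard instance is a chain of scalars $s_0,s_1,\dots$. Each link is hidden behind a lock, which opens only when most of its key directions are known. While the lock is closed, each user discloses just one of those directions. Groups cannot pool their keys before aggregation, so additional groups do not help to open it.

In this section, $O(\cdot)$ hides absolute constants, and Hessians are understood almost everywhere.

### A. The Locked Chain

Fix integers $a\ge2$ and $k,P\ge1$. Put
$$D=P+k-1,\qquad\theta=1/13,\qquad\nu=\theta/(512k^2).$$
Let $[U_0,\dots,U_D]$ have orthonormal columns, with $U_j\in\mathbb R^{d\times d'}$. Let $u$ be the first basis vector of $\mathbb R^{d'}$. For each $j$, let $u_{j,1},\dots,u_{j,a}$ be orthonormal vectors in $u^\perp$. We call these matrices and vectors the *frames*. For $x\in\mathbb R^d$, define

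$$
z_j=U_j^\top x,\quad R_j=\|z_j\|,\quad s_j=\langle u,z_j\rangle,\quad x_{j,n}=\langle u_{j,n},z_j\rangle,\quad e_j=\frac{u+a^{-1/2}\sum_nu_{j,n}}{\sqrt2}.
$$

Let $h(R)=R/(1+R)$ and $\phi(R)=Rh(R)$. On $[0,\infty)$, $\phi$ is convex, increasing and $1$-Lipschitz. The locks and links are

$$
Y_j=h(R_j)\big(R_j-\langle e_j,z_j\rangle\big),\qquad B_j=\theta\phi(|s_j-s_{j+1}|)\quad(j<D),\qquad B_D=0.
$$

They are combined by a smoothed maximum. For $Y,B\ge0$, let

$$
\Gamma(Y,B)=\begin{cases}Y,&B\le Y,\\(Y^2+B^2)/(2B),&B>Y.\end{cases}
$$

Since $\Gamma=Y+(B-Y)_+^2/(2B)$ for $B>0$, it is convex. Its partial derivatives lie in $[0,1]$, and $\Gamma(Y,B)\ge\Gamma(0,B)=B/2$. Finally, set

$$
\mathcal E(x)=\sum_{j=0}^D\Gamma(Y_j,B_j)+\frac\nu2\|x\|^2,\qquad F_\infty(x)=\mathcal E(x)-\beta s_0.
$$

*Lemma 4:* Each $Y_j$ is convex and $O(1)$-smooth, and $F_\infty$ is $\nu$-strongly convex. There is $\beta\in[0,\theta/4]$, independent of the frames, for which the minimizer $x^\circ$ of $F_\infty$ satisfies

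$$
F_\infty(0)-F_\infty(x^\circ)\le k/2,\qquad s_j^\circ\ge k\,2^{-\lceil j/k\rceil}\quad(0\le j\le D).
$$

*Proof:* Let $\vartheta$ be the angle between $z_j$ and $e_j$. In a plane containing both, the Hessian of $Y_j$ in radial and tangential coordinates is

$$
\begin{pmatrix}\phi''(1-\cos\vartheta)&-h'\sin\vartheta\\-h'\sin\vartheta&h/R_j+h'(1-\cos\vartheta)\end{pmatrix}.
$$

In the remaining directions of the block, its eigenvalue is the lower right entry. All entries are bounded, and the diagonal is nonnegative. Since $\phi''h/R_j=2h'^2$, the determinant is at least $h'^2(1-\cos\vartheta)^2\ge0$. This proves the claim on $Y_j$. Convexity and monotonicity of $\Gamma$ give the claim on $F_\infty$.

Call $\sum_{i\ge j}\big(\Gamma(Y_i,B_i)+\frac\nu2R_i^2\big)$ the *energy from $j$*. For $s\ge0$, consider the ramp
$$z_i=\sqrt2\,s\Big(1-\frac{i-j}{16k}\Big)_+e_i,\qquad i\ge j.$$
It has $s_j=s$ and $Y_i=0$, so its energy from $j$ is at most

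$$
\frac{\theta s^2}{32k}+16k\nu s^2=\frac{\theta s^2}{16k}.\tag{8}
$$

The function $\mathcal E^*(s)=\min\{\mathcal E(x):s_0=s\}$ is convex and nonnegative, and vanishes at $0$. By rotation invariance, it does not depend on the frames. Let $\beta$ be a subgradient of $\mathcal E^*$ at $k$. Then $s_0^\circ=k$, and (8) gives $0\le\beta k\le\mathcal E^*(2k)\le\theta k/4$. The initial gap is at most $\beta k$.

Next, $0\le s_{j+1}^\circ\le s_j^\circ$ for every $j$. Otherwise, take the first violation. Scale all blocks after $j$ by a factor in $[0,1)$ that moves $s_{j+1}$ to the nearest point of $[0,s_j]$. This does not increase $B_j$. By convexity, it strictly decreases the energy from $j+1$, which contradicts optimality.

Now suppose that $s=s_j^\circ>0$ and $s_{j+i}^\circ<s/2$ for some $i\le k$. By Jensen's inequality and $s\le k$, the energy from $j$ is at least
$$\frac\theta2\,k\,\phi\Big(\frac s{2k}\Big)\ge\frac{\theta s^2}{12k}.$$
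By (8), replacing these blocks with the ramp would decrease $F_\infty$. Hence the sequence $s_j^\circ$ at most halves in any $k$ steps. □

### B. The Local Losses

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a large number $\Lambda$, let $\tau=4e^{-2\Lambda}$, and define three cut-offs:

$$
\omega_j=\psi\Big(2+\frac{\ln R_j}\Lambda\Big),\qquad\Omega=\psi\Big(2-\frac{\ln\|x\|}\Lambda\Big),\qquad\chi_j=\psi(2-Z_j),\quad Z_j=\sum_{i>j}\omega_iR_i^2.
$$

They suppress tiny blocks, distant queries, and levels that lie behind large blocks, respectively. Let $\tilde Y_j=\omega_jY_j+\tau$. Since $0\le Y_j\le2R_j^2$,

$$
Y_j+\tau/2\le\tilde Y_j\le Y_j+\tau.\tag{9}
$$

With $\gamma(t)=t\,\psi(2-|t|)$, define for $n=1,\dots,a$

$$
\pi_{j,n}=\sqrt{a/2}\;\omega_jh(R_j)\Big(\frac1a\sum_{n'}\gamma(x_{j,n'})-\gamma(x_{j,n})\Big),\qquad\Pi_n=\sum_j\chi_j\pi_{j,n},
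$$

$$
G=\sum_j\Gamma(\tilde Y_j,B_j)-\beta s_0,\qquad f_n=\frac\nu2\|x\|^2+\Omega\,(G+\Pi_n).
$$

Since $\sum_n\Pi_n=0$, the mean of the $f_n$ is $F=\frac\nu2\|x\|^2+\Omega G$.

*Lemma 5:* Let $\Lambda$ be large enough in terms of $k$ and $P$. For all dimensions and frames:

1) each $f_n$ is $O(\sqrt a)$-smooth, and $\|\nabla f_n-\nabla F\|=O(\sqrt a)$ everywhere;
2) $F$ is $\nu/2$-strongly convex;
3) its minimizer $x^\star$ satisfies $F(0)-F(x^\star)\le k$ and $\|x^\star-x^\circ\|^2\le2(D+1)\tau/\nu$.

*Proof:* Let $\omega$ be one of the cut-offs $\omega_j,\Omega$, and let $R$ be its radial variable. Then $\|\nabla\omega\|=O(1/(\Lambda R))$ and $\|\nabla^2\omega\|=O(1/(\Lambda R^2))$. So if a function $W$ has $|W|=O(R^2)$ and $\|\nabla W\|=O(R)$ where $\omega$ varies, then

$$
\nabla^2(\omega W)=\omega\nabla^2W+O(1/\Lambda).\tag{10}
$$

In particular, the eigenvalues of $\nabla^2\tilde Y_j$ lie between $-O(1/\Lambda)$ and $O(1)$. Dropping the index $j$,

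$$
\nabla^2\Gamma(\tilde Y,B)=\Gamma_Y\nabla^2\tilde Y+\Gamma_B\nabla^2B+\frac{\mathbf 1_{B>\tilde Y}}B\Big(\nabla\tilde Y-\frac{\tilde Y}B\nabla B\Big)^{\otimes2}.
$$

A nonnegative $O(1)$-smooth function $W$ obeys $\|\nabla W\|^2=O(W)$. Hence the last term, which is positive semidefinite, has norm $O(1)$.

Each summand of $G$ involves at most two adjacent blocks. The eigenvalues of $\nabla^2G$ therefore also lie between $-O(1/\Lambda)$ and $O(1)$. Moreover, $G(0)=(D+1)\tau\le1/2$ and $\|\nabla G(0)\|=\beta$, so (10) applies to $\Omega G$. Thus $F$ is $O(1)$-smooth, and claim 2 holds.

For claim 1, put $\rho_j=\min\{R_j,1\}$. The value, gradient and Hessian of $\omega_jh(R_j)$ are $O(\rho_j)$, $O(1)$ and $O(1/\rho_j)$. For the bracket in $\pi_{j,n}$, they are $O(\rho_j)$, $O(1)$ and $O(1)$. Therefore

$$
|\pi_{j,n}|=O(\sqrt a\,\rho_j^2),\qquad\|\nabla\pi_{j,n}\|=O(\sqrt a\,\rho_j),\qquad\|\nabla^2\pi_{j,n}\|=O(\sqrt a).
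$$

Only indices with $Z_j<2$ contribute to $\Pi_n$ and its derivatives. They form a final segment, on which
$$\sum\rho_j^2\le1+2+(D+1)e^{-2\Lambda}\le4.$$
Each $Z_j$ is nonnegative and $O(1)$-smooth, so $\nabla\chi_j$ and $\nabla^2\chi_j$ are $O(1)$.

The functions $\pi_{j,n}$ depend on mutually orthogonal blocks. Consequently, $\sum_j\chi_j\nabla\pi_{j,n}$, $\sum_j\chi_j\nabla^2\pi_{j,n}$ and the Frobenius norm of $\sum_j\nabla\pi_{j,n}\nabla\chi_j^\top$ are all $O(\sqrt a)$. The remaining product-rule terms are $O(\sum_j|\pi_{j,n}|)=O(\sqrt a)$. So $\Pi_n$ and its first two derivatives are $O(\sqrt a)$. The same holds for $\Omega\Pi_n=f_n-F$, which proves claim 1.

For claim 3, both minimizers have norm at most $2\beta/\nu\le e^\Lambda$. On the ball of radius $e^\Lambda$, (9) gives $0\le F-F_\infty\le(D+1)\tau$. The claim follows from Lemma 4 and the strong convexity of $F_\infty$. □

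### C. Progress of the Groups

A *$P$-phase algorithm* has $M$ workers that call the value-and-gradient oracles of $f_1,\dots,f_a$. The workers share their replies only at the end of each phase. In each phase, a worker calls at most $2a/3$ different functions. The total number of calls has a fixed finite bound. Apart from this, the algorithm is arbitrary and may be randomized.

*Lemma 6:* For every $P$-phase algorithm, there are $\Lambda,d',d$ and frames such that Lemma 5 applies and the output $\hat x$ satisfies
$$\mathbb EF(\hat x)-F(x^\star)\ge c\,k\,4^{-P/k}.$$

*Proof:* Draw $[U_0,\dots,U_D]$ and the tuples $(u_{j,n})_n$ uniformly and independently.

*Step 1: what a reply reveals.* Consider a worker in phase $p$ that calls only functions with indices in $\mathcal N$, where $|\mathcal N|\le2a/3$. Put $j=p-1$. Its *visible data* are $U_0,\dots,U_j$, all $u_{i,n}$ with $i<j$, and the $u_{j,n}$ with $n\in\mathcal N$. Call a query $x$ *blind* if $\|x\|>e^{2\Lambda}$, or if

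$$
R_i<e^{-2\Lambda}\quad(i>j),\qquad|x_{j,n}|\le\frac{e^{-2\Lambda}R_j}{200\sqrt a}\quad(n\notin\mathcal N).\tag{11}
$$

In the first case, $f_n=\frac\nu2\|\cdot\|^2$ near $x$. Suppose instead that $\|x\|\le e^{2\Lambda}$ and (11) holds. The visible part of $e_j$ has squared norm at most $5/6$, so
$$\langle e_j,z_j\rangle\le\big(\sqrt{5/6}+1/200\big)R_j\le(1-\theta)R_j.$$
Thus $Y_j\ge\theta\phi(R_j)$. By (9),
$$B_j\le\theta\phi(R_j)+|s_{j+1}|<Y_j+\tau/2\le\tilde Y_j.$$

For $i>j$, we have $\omega_i=0$ and $B_i<\tau$ near $x$. These levels contribute only the constant $\tau$ and do not enter any $Z_{i'}$. In particular, $\chi_j=1$. Also, $\gamma(x_{j,n'})=x_{j,n'}$ near $x$ for $n'\notin\mathcal N$. So the contribution of level $j$ to $G+\Pi_n$ is

$$
\tau+\omega_jh(R_j)\Big[R_j-\frac{s_j}{\sqrt2}-\sum_{n'\in\mathcal N}\frac{x_{j,n'}-\gamma(x_{j,n'})}{\sqrt{2a}}-\sqrt{\frac a2}\,\gamma(x_{j,n})\Big].
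$$

The earlier levels involve only visible data. Hence, for $n\in\mathcal N$, these expressions define a function $f_n^{p,\mathcal N}$ that is determined by the visible data and agrees with $f_n$ near every blind point.

*Step 2: all queries are blind.* Fix the random seed. A *schedule* assigns a set $\mathcal N$ to every worker in every phase, so there are at most $2^{aMP}$ schedules. For each schedule, define a surrogate run in which calls are answered by $f_n^{p,\mathcal N}$. Calls with $n\notin\mathcal N$ are answered by zero.

In a surrogate run, each query is a function of the worker's visible data. Conditional on those data, rotation invariance gives

$$
\mathbb ER_i^2\le\frac{d'\|x\|^2}{d-(D+1)d'}\quad(i>j),\qquad\mathbb Ex_{j,n}^2\le\frac{R_j^2}{d'-a-1}\quad(n\notin\mathcal N).
$$

The first bound also holds for the output, for $i\ge P$. Choose $d'$ large and then $d$ large. By Markov's inequality and a union bound, the following event has probability at least $1/2$: in all surrogate runs, every query is blind, and the output has either $\|\hat x\|>e^{2\Lambda}$ or $R_i<e^{-2\Lambda}$ for all $i\ge P$.

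On this event, take the schedule realized by the true run. By Step 1 and induction over the calls, the true run equals the surrogate run of that schedule.

*Step 3: the error.* Lemma 4 gives
$$\Big(\sum_{i=P}^D(s_i^\circ)^2\Big)^{1/2}\ge k^{3/2}2^{-P/k-2}.$$
Take $\Lambda$ large before choosing the dimensions. By claim 3 of Lemma 5, either alternative for the output then implies $\|\hat x-x^\star\|\ge k^{3/2}2^{-P/k-3}$. By strong convexity, the error on the event is at least $\nu k^34^{-P/k}/256$. Averaging over the seed and the frames shows that some fixed frames satisfy the claim. □

**Theorem 2:** Let $K\ge2$, $\kappa\ge C\sqrt K$ and $M,T,Q\ge1$. For every grouped protocol, there is an instance in some finite dimension that satisfies Assumptions 1–4, has initial error at most $\Delta$, and gives

$$
\mathbb EL(\hat w)-L^\star\ge c\Big[\Delta e^{-CQKT/\sqrt\kappa}+\min\Big\{\Delta,\frac{\epsilon^2+\sigma^2}{\mu KT}\Big\}e^{-CTK^{1/4}/\sqrt\kappa}+\min\Big\{\Delta,\frac{\sigma^2}{\mu NT}\Big\}\Big].\tag{12}
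$$

*Proof:* We may assume $w(0)=0$. It suffices to obtain each term, and each of the two parts of the middle term, on a separate instance.

Replace $f_n(x)$ by $\alpha r^2f_n(w/r)$, where $\alpha=2\mu/\nu=\Theta(\mu k^2)$ and $r>0$. By Lemma 5, the mean is $\mu$-strongly convex. The functions are $\ell$-smooth provided that
$$k\le k^*:=c\sqrt\kappa/a^{1/4}.$$
The hypothesis on $\kappa$ ensures $k^*\ge1$ for $a\le K$. The gradient deviations are $O(\alpha r\sqrt a)$, and the initial error is at most $\alpha r^2k$. Lemma 6 now gives an error of at least $c\,\alpha r^2k\,4^{-P/k}$.

*Heterogeneity.* Take $a=K$, and give each function to $M$ users, with exact gradients. Split each round into two phases of at most $\lceil K/2\rceil\le2a/3$ visits per group. The protocol is then a $2T$-phase algorithm.

Put $k=\min\{T,\lfloor k^*\rfloor\}$. Choose $r$ so that $\alpha r^2k=\min\{\Delta,c\epsilon^2/(\mu Kk)\}$, which enforces Assumption 4. Since $k\le T$ and $2T/k\le2+4T/k^*$, we obtain the middle term with $\epsilon^2$.

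*Noise within a group.* Give every user the mean loss, and let a mini-batch be a uniformly random index in $\{1,\dots,K\}$. Treat these draws as part of the seed. The preceding argument gives the middle term with $\sigma^2$.

*Sequential depth.* Take $a=2$, and give every user the mean loss with exact gradients. One call to the mean can be simulated in two phases, with one function in each. Use $P=2QKT$, $k=\lfloor k^*\rfloor$ and $\alpha r^2k=\Delta$ to obtain the first term.

*Statistical error.* This is the standard two-point argument. Let $L_n(w;b)=\frac\mu2(w-b)^2$, where $b$ is Gaussian with variance $\sigma^2/\mu^2$ and mean $\pm m$. Take $m^2=\min\{2\Delta/\mu,\sigma^2/(4\mu^2NT)\}$.

The protocol sees at most $NT$ samples, and their two possible laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, for one of the two means, the output fails to have the correct sign with probability at least $1/4$. The expected error is then at least $\mu m^2/8$. □

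*Remark 2:* Theorems 1 and 2 together prove (1). If $\sigma^2/(\mu NT)\ge\Delta$, output $w(0)$. Otherwise, use (7) with return routing when $(\epsilon^2+\sigma^2)/(\mu KT)\ge\Delta$, and use (6) in the remaining case.

*Remark 3:* For a fixed group size $K$, the number of groups appears only in the last term of (12). For $T\le\sqrt\kappa/K^{1/4}$, the warm-up bound for a single group, capped at $\Delta$, is already optimal up to constants.

## VII. Training Delay Analysis

The delay objective of [1] multiplies the length of a round by a number of rounds that is treated as a black box. In the worst case, that number has a closed form.

*Corollary 1:* Let Assumptions 1 and 2 hold with exact gradients and no bound on heterogeneity. Let $Q=2$, $K\ge2$, $\kappa\ge C\sqrt K$ and $\delta\le c$. The least number of rounds that guarantees expected error $\delta\Delta$ in all dimensions is

$$
\Theta\big(\sqrt\kappa\,(M/N)^{1/4}\ln(1/\delta)\big).
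$$

If $M\ge N^{1/3}$, it is attained with single-visit routing.

*Proof:* The upper bound follows from (7) and Remark 1. For the lower bound, take $\epsilon$ large in (12). □

Suppose a round lasts $t_0+Kt_1$, where the aggregation time $t_0$ and the visit time $t_1$ do not depend on the grouping. In the range of Corollary 1, the optimal delay is then proportional to $(t_0+Kt_1)K^{-1/4}$. Over real $K$, this expression is smallest at $K=t_0/(3t_1)$.

## VIII. Conclusion

We have replaced the non-vanishing convergence bound of GHSL with the minimax rate (1) of its architecture. The result holds for smooth mini-batch losses, a strongly convex global loss, equal groups with $K\ge2$, and $\kappa\ge C\sqrt K$. Uniformly random grouping attains this rate with the modified update, and no other grouping improves it beyond constants.

The lower bound uses very high dimension. We have not shown that single-visit routing attains the dependence on $\epsilon$ in (6), or the optimal linear rate when $M<N^{1/3}$. These two questions are left for future work.
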